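# Nested Pseudo-Likelihood Estimation of Dynamic Discrete Games at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the nested pseudo-likelihood ($k$-NPL) algorithm estimates when the data come from an unstable equilibrium of a dynamic game. We give conditions, for games in which the competitive effect is identified from a small amount of variation, under which it estimates the stability threshold. The iterations amplify sampling error until attenuation bias has lowered the estimated competitive effect to the value at which amplification stops. In the standard entry game the threshold has a closed form, and in the long run the $k$-NPL estimate is asymptotically the efficient pseudo-likelihood ($k$-EPL) estimate censored at that threshold, sample by sample. Near the threshold its limit distribution is a censored normal. We also derive the biases in the entry cost and the market size coefficient. The formulas come close to published Monte Carlo results, including the finding that a biased, non-convergent $k$-NPL can have half the mean squared error of the efficient estimator.

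**Keywords:** dynamic discrete games, nested pseudo-likelihood, unstable equilibria, attenuation bias.

**JEL Classification:** C13, C57, C63, L13.

## 1 Introduction

Sequential estimators of dynamic discrete games alternate between fitting parameters $\theta$ and updating conditional choice probabilities (CCPs) $P$. The $k$-NPL estimator of Aguirregabiria and Mira (2007) takes the form
$$\hat\theta_k=\arg\max_\theta\, Q_N\big(\Psi(\theta,\hat P_{k-1})\big),\qquad \hat P_k=\Psi(\hat\theta_k,\hat P_{k-1}),$$
where $Q_N$ is the log-likelihood and equilibria are the fixed points of $\Psi(\theta,\cdot)$.

This sequence can fail. Pesendorfer and Schmidt-Dengler (2010) give a static one-parameter game in which it converges to the wrong value. Kasahara and Shimotsu (2012) show that local convergence depends on the spectral radius of a projected Jacobian of $\Psi$. Aguirregabiria and Marcoux (2021) study equilibria near the stability threshold and show that keeping only convergent samples creates a selection bias. Dearing and Blevins (2025) remove the instability with their $k$-EPL estimator, and Fukasawa (2026) extends that approach.

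The simulations of Dearing and Blevins contain a pattern that these results do not explain. They keep the last $k$-NPL iterate whether or not the algorithm has converged. When the true competitive effect is 2.5, the estimates are cut off near 2.4–2.5. When it is 4, no sample converges, yet the estimates cluster tightly around 2.6. The authors remark that the cutoff lies near the stability threshold. But instability only says that the iterates leave the truth. Where do they go, and why should their destination barely depend on the true parameter?

This paper answers that question when the regressor measuring competition is nearly collinear with the other regressors. The part of the first-stage error that the model cannot fit is multiplied at each iteration by the current estimate of the competitive effect, times a fixed matrix. That error also contaminates the competition regressor, and so attenuates the next estimate. The error can neither explode nor die out, so its average growth factor must be one. This fixes the average estimate at the stability threshold.

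Theorem 1 proves this for a general class of dynamic games, uniformly in the number of iterations. Theorem 2 treats the entry game simulated by Dearing and Blevins, with any discount factor and three or more firms. It shows that
$$k\text{-NPL estimate}\;\approx\;\min\{k\text{-EPL estimate},\ \text{stability threshold}\}$$
at all but a vanishing fraction of iterations. The true effect may lie arbitrarily far beyond the threshold.

The closest earlier result is the example of Pesendorfer and Schmidt-Dengler, whose wrong limit is exactly the parameter value at which stability changes. We know of no characterization of the non-convergent iterates in a dynamic game. Our limiting recursion has the form of Wold's (1965) fix-point method, and our asymptotics resemble nearly weak identification (Antoine and Renault 2009). We borrow the reachable subspace from control theory (Kalman 1963), and the averaging of log growth rates from Volterra's work on population dynamics. The phrase "edge of stability" comes from an analogous feedback in gradient descent (Cohen et al. 2021; Damian, Nichani, and Lee 2023).

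Section 2 sets out the model and Section 3 states the results. Section 4 compares them with the published simulations, and Section 5 concludes. Proofs are in the Appendix.

## 2 Dynamic Discrete Games with a Nearly Collinear Competitive Effect

Consider the stationary game of Aguirregabiria and Mira (2007), with finitely many players, states, and actions. Transitions and the discount factor $\beta\in[0,1)$ are known. Flow utility is linear in $\theta=(\alpha,\gamma)$, where the scalar $\gamma$ is the competitive effect.

Let $y$ stack the choice-specific values, each measured against action 0. We assume that the map $P=\Lambda(y)$ onto interior CCPs is smooth with a smooth inverse, as it is for logit and probit shocks. In these coordinates the NPL operator is a smooth map $\psi(\theta,y)$ that is affine in $\theta$. It returns the value differences of players who expect rivals' current actions, and everyone's future actions, to follow $\Lambda(y)$.

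We observe the state and actions in $N$ i.i.d. markets. Let $\Lambda(\hat y)$ be the frequency estimator of the CCPs. For $k$-NPL, let $\mathcal D(\hat y,y;\hat W)$ be the Kullback–Leibler divergence of $\Lambda(\hat y)$ from $\Lambda(y)$, weighted by the state frequencies $\hat W$. Minimizing it maximizes the likelihood. We also allow $\mathcal D$ to be a quadratic form in $\Lambda(\hat y)-\Lambda(y)$ with matrix $\hat W$. This gives the minimum-distance sequence of Bugni and Bunting (2021) with weights held fixed across iterations.

**Algorithm 1.** Set $\hat y_0=\hat y$. For $k\ge1$, let $\hat\theta_k=(\hat\alpha_k,\hat\gamma_k)$ minimize $\mathcal D(\hat y,\psi(\theta,\hat y_{k-1});\hat W)$ over all $\theta$, and set $\hat y_k=\psi(\hat\theta_k,\hat y_{k-1})$.

**Assumption 1.** (Collinear Benchmark) After a translation of $y$ and an affine change of $\alpha$ that may involve $\gamma$,
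$$\psi(\theta,y)=e(y)+H(y)\alpha+\gamma R(y),$$
where $e(0)=0$, $\nabla e(0)=0$, $R(0)=0$, and $H(0)$ has full column rank.

Thus the benchmark $y=0$ is an equilibrium at $(0,\gamma)$ for every $\gamma$. The Jacobian of $\psi$ there is $\gamma A$, where $A=\nabla R(0)$. The data come from a nearby equilibrium, at a distance of order $\eta>0$.

**Assumption 2.** (Data)

(a) The true parameter is $(\eta\alpha^\circ,\gamma^*)$, where $\gamma^*>0$ and $I-\gamma^*A$ is nonsingular. The data come from the equilibrium $y^*=\eta z^\circ+O(\eta^2)$ given by the implicit function theorem, where $z^\circ=(I-\gamma^*A)^{-1}H(0)\alpha^\circ$.

(b) The distribution of the state is within $O(\eta)$ of a fixed distribution with full support. Also $\hat W=W^0+O_p(\eta+N^{-1/2})$, with $W^0$ positive for $k$-NPL and positive definite for minimum distance.

**Example 1.** (Entry and Exit) There are $J\ge2$ firms with logit shocks. Market size $s$ follows an exogenous irreducible Markov chain with at least two values. An inactive firm earns zero. An active firm $j$ with $n^{-j}$ active rivals earns
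$$\theta_{FC,j}+\theta_{RS}\,s-\gamma\ln(1+n^{-j})-\theta_{EC}(1-a^j_{-1}),$$
where $a^j_{-1}$ indicates incumbency. States $x=(s,a_{-1})$ are drawn from their stationary distribution, so Assumption 2(b) holds for $k$-NPL. We consider two designs.

* *Design I* is this specification, which is the one Dearing and Blevins use. At the benchmark, every firm is active with the same probability $p\in(0,1)$ in every state.
* *Design II* replaces $\theta_{FC,j}+\theta_{RS}s$ by a free intercept for each pair $(j,s)$. The benchmark probabilities $p_j(s)\in(0,1)$ are arbitrary.

In both designs, $\alpha=0$ means that $\theta_{EC}=0$ and that the intercepts equal $\operatorname{logit}p_j(s)+\gamma \mathrm E[\ln(1+n^{-j})\mid s]$, with the expectation taken at the benchmark. In Design I, therefore, the entry cost, the market size coefficient, and the differences in fixed costs are of order $\eta$. In Design II only the entry cost needs to be small.

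We use the inner product given by the Hessian of $\mathcal D(0,\cdot\,;W^0)$ at zero, and the following notation.

* $\mathcal H$ is the column space of $H(0)$, and $M$ is the orthogonal projection onto $\mathcal H^\perp$.
* $\mathcal K=\mathcal H+A\mathcal H+A^2\mathcal H+\cdots$ is the reachable subspace, and $Q$ is the orthogonal projection onto $\mathcal K^\perp$.
* $\bar A$ is the restriction of $QA$ to $\mathcal K^\perp$, so that $QA=\bar AQ$. Its spectral radius is $\rho$.
* $u=Mz^\circ$ and $S=\gamma^*MA$.
* $\Sigma$ is the sphere $\{d\in\mathcal H^\perp:\langle d,u+d\rangle=0\}$.

**Assumption 3.** (Source of Instability)

(a) $u\ne0$ and $\rho>0$.

(b) Either $\dim\mathcal K=\dim\mathcal H+1$, or $S$ has norm less than one on $\mathcal K\cap\mathcal H^\perp$.

(c) $\langle u,u+Sd\rangle>0$ for all $d\in\Sigma$.

The condition $u\neq0$ identifies $\gamma$ locally when $\eta>0$. Part (b) places any instability in directions that the model cannot fit. Part (c) keeps the estimated competitive effect positive. Proposition 1 below verifies these conditions for Example 1.

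The *stability threshold* is $\gamma_c=1/\rho$. Let $E\subset\mathcal K^\perp$ be the sum of the generalized eigenspaces of $\bar A$ for eigenvalues of modulus $\rho$. Let $\Pi$ be the spectral projection onto $E$, and let $m$ be the size of the largest Jordan block on $E$.

## 3 The Long-Run Behavior of $k$-NPL

Put $\delta=1/(\eta\sqrt N)$, which is the order of the standard error of $\gamma$, and $\varepsilon=\eta+\delta$. A statement holds *with high probability* if, for any prescribed probability below one, there are constants $C$ and $\varepsilon_0$ such that it holds with at least that probability whenever $\varepsilon<\varepsilon_0$. Constants never depend on $\eta$, $N$, or the iteration count. This covers a fixed small $\eta$ with $N\to\infty$, as well as sequences with $\eta\to0$.

### 3.1 Censoring in General Games

After $y$ is divided by $\eta$, each step is nearly a least squares regression. If the previous iterate has error $d$, the competition regressor net of the others is proportional to $u+Sd$. Define
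$$c(d)=\frac{\langle u,u+Sd\rangle}{|u+Sd|^2},\qquad f(d)=c(d)(u+Sd)-u\in\Sigma .$$
Here $c(d)$ is the attenuation factor and $f(d)$ is the next error.

**Lemma 1.** *Under Assumptions 1–3, the following hold with high probability. Algorithm 1 is well defined for all $k$ and has a fixed point $(\bar\alpha,\bar\gamma,\bar y)$ with $|\bar\gamma-\gamma^*|\le C\delta$. Let $d_k=(\hat y_k-\bar y)/\eta$ and $\xi_k=Qd_k$. For all $k\ge0$, we have $|d_k|\le C$, $1/C\le\hat\gamma_{k+1}\le C$, and*
$$d_{k+1}=f(d_k)+O(\varepsilon|d_k|),\tag{1}$$
$$\hat\gamma_{k+1}=\bar\gamma\,c(d_k)+O(\varepsilon|d_k|),\tag{2}$$
$$\xi_{k+1}=\hat\gamma_{k+1}\bar A\xi_k+O(\eta|d_k|).\tag{3}$$

Equations (2) and (3) are the two halves of the feedback described in the introduction. To use (3) over an unlimited number of iterations, we need the fastest-growing component of the error to remain a fixed fraction of the whole.

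**Lemma 2.** *Suppose also that $\gamma^*\ge\gamma_c$, and let $\zeta_k=\Pi\xi_k$. There is $\vartheta<1$ such that, with high probability, for all $k$,*
$$|d_k|\le C|\zeta_k|,\qquad |\xi_k-\zeta_k|\le C(\vartheta^k+\eta)|\zeta_k| .$$
*If $\gamma^*>\gamma_c$, then in addition $|\zeta_k|\ge\delta/C$.*

**Theorem 1.** (Edge of Stability) *Under Assumptions 1–3, the following hold with high probability.*

1. *(Stable Case) If $\gamma^*<\gamma_c$, the iterations converge and $|\hat\gamma_k-\gamma^*|\le C\delta$ for all $k$.*
2. *(Unstable Case) If $\gamma^*>\gamma_c$, then for all $K\ge1$,*
$$\left|\frac1K\sum_{k=1}^K\ln\hat\gamma_k-\ln\gamma_c\right|\le C\left(\eta^{1/m}+\frac{\ln(K/\delta)}K\right).$$

The geometric mean of the iterates therefore estimates $\min\{\gamma^*,\gamma_c\}$. For any given tolerance, this takes only a multiple of $\ln(1/\delta)$ iterations, so a larger sample does little to delay it.

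### 3.2 Entry Games

In Example 1, let $g_{jl}(s)$ be the benchmark expectation of $\ln(2+n)-\ln(1+n)$, where $n$ counts the active firms other than $j$ and $l$. In Design I this is a constant $g$, with $n\sim\operatorname{Binomial}(J-2,p)$.

**Proposition 1.** *Consider $k$-NPL in Example 1 with $\theta^*_{EC}\ne0$. Assumption 1 holds in both designs.*

1. *(Design I) For $J\ge3$,*
$$\gamma_c=\frac1{(J-1)\,p(1-p)\,g}.$$
*For every $\gamma^*>0$ other than $(J-1)\gamma_c$, the matrix $I-\gamma^*A$ is nonsingular and Assumption 3 holds. Moreover $m\le2$. If $\beta=0$, or market size is i.i.d., or it takes two values, then $m=1$.*
2. *(Design II) The number $1/\gamma_c$ is the maximum over $s$ of the spectral radius of the matrix with zero diagonal and off-diagonal entries $g_{jl}(s)p_l(s)(1-p_l(s))$, and $m=1$. There is $\gamma^+>\gamma_c$ such that $I-\gamma^*A$ is nonsingular and Assumption 3 holds for all but finitely many $\gamma^*\in(0,\gamma^+)$.*

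In Design I we can describe the iterates themselves and compare them with $k$-EPL. Let $v$ denote the choice-specific values, and write the equilibrium condition as $G(\theta,v)=v-\Phi(\theta,v)=0$. Here $\Phi$ is expected flow utility plus discounted expected logit surplus, with rivals' CCPs computed from $v$. The $k$-EPL step replaces $\psi$ by the value differences of
$$\Upsilon=v_{k-1}-\nabla_vG(\theta_{k-1},v_{k-1})^{-1}G(\theta,v_{k-1}),$$
and sets $v_k=\Upsilon$ at the maximizer. It starts from the 1-NPL estimate and the associated values. Let $\hat\gamma^{EPL}$ denote any of its iterates $k\ge1$, or their limit.

**Theorem 2.** (NPL Is Censored EPL) *Consider $k$-NPL in Design I under Assumption 2, with $J\ge3$, $\theta^*_{EC}\ne0$, and $\lambda=\gamma^*/\gamma_c\ge1$.*

1. *(Typical Iterates) With high probability, $|\hat\gamma^{EPL}-\gamma^*|\le C\delta$ and, for all $K\ge1$,*
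$$\frac1K\sum_{k=1}^K\big|\hat\gamma_k-\min\{\hat\gamma^{EPL},\gamma_c\}\big|\le C\left(\sqrt\eta\,\ln\frac1\eta+\delta\sqrt{\lambda-1+\delta}+\frac{\ln(K/\delta)}K\right).$$
2. *(All Late Iterates) If $m=1$, then with high probability*
$$\limsup_{k\to\infty}\big|\hat\gamma_k-\min\{\hat\gamma^{EPL},\gamma_c\}\big|\le C\big(\eta+\delta\sqrt{\lambda-1+\delta}\big).$$
3. *(Other Parameters) Let $\varepsilon\to0$ and $K/\ln(1/\delta)\to\infty$. The averages of the first $K$ iterates satisfy*
$$\frac{\hat\theta^{\,av}_{EC}}{\theta^*_{EC}}\overset p\to\frac{2(J-2)}{2J-3}\cdot\frac{J-1+(J-2)\lambda}{(J-1-\lambda)(1+\lambda)},\qquad \frac{\hat\theta^{\,av}_{RS}}{\theta^*_{RS}}\overset p\to\frac2{1+\lambda},$$
*where the second limit requires $\theta^*_{RS}\ne0$.*

For $1<\lambda<J-1$, iteration therefore understates the competitive effect and the market size effect, and overstates the entry cost. None of the limits depends on $\beta$. The only eigenvalue of $\bar A$ on $E$ is $-\rho$, so the CCPs keep oscillating while $\hat\gamma_k$ stays near $\gamma_c$. A steady estimate of the competitive effect is thus no evidence of convergence.

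**Corollary 1.** (Censored Normal Limit) *In the setting of Theorem 2, take instead $\gamma^*=\gamma_c+\mu\delta$ for a fixed $\mu\in\mathbb R$. Let $\eta=N^{-q}$ with $1/3<q<1/2$. Draw $k$ uniformly from $\{1,\dots,K\}$, independently of the data, where $K\ge N$. Then*
$$\delta^{-1}\big(\hat\gamma^{EPL}-\gamma_c,\ \hat\gamma_k-\gamma_c\big)\overset d\to\big(Z,\min\{Z,0\}\big),\qquad Z\sim \mathrm N(\mu,\varsigma^2),$$
*for some $\varsigma>0$. If $m=1$, the same limit holds for $1/4<q<1/2$ with $\hat\gamma_k$ replaced by $\limsup_k\hat\gamma_k$ or $\liminf_k\hat\gamma_k$.*

The limit has an atom at the threshold, although no samples are discarded. At $\mu=0$, its second moment is exactly half that of the efficient estimator. This explains how a biased, non-convergent estimator can look more accurate than the efficient one when the truth is near $\gamma_c$.

## 4 Comparison with Published Monte Carlo Results

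Dearing and Blevins simulate Example 1 with $J=5$ and $\theta_{RS}=\theta_{EC}=1$, starting from a logit first stage. Our theorems assume small values of these parameters and a frequency first stage, so this comparison is only illustrative.

For $J=5$, the threshold stays between 2.45 and 2.67 as $p$ ranges from 0.25 to 0.5. Table 1 evaluates our formulas at two illustrative values of $p$. For $\gamma^*=2.5$ we use Corollary 1, setting $\delta^2\varsigma^2$ equal to the published mean squared error (MSE) of $\infty$-EPL.

**Table 1.** Formulas and published $\infty$-NPL results (Dearing and Blevins, Tables 3, 4, and 6)

| Experiment | Quantity | $p=0.25$ | $p=0.35$ | Published |
|---|---|---|---|---|
| $\gamma^*=4$, $N=6400$ | Mean of $\hat\gamma$ | 2.63 | 2.45 | 2.62 |
| | Mean of $\hat\theta_{RS}$ | 0.79 | 0.76 | 0.76 |
| | Mean of $\hat\theta_{EC}$ | 1.17 | 1.22 | 1.22 |
| $\gamma^*=2.5$, $N=1600$ | Bias of $\hat\gamma$ | −0.173 | −0.257 | −0.261 |
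| | MSE of $\hat\gamma$ | 0.175 | 0.169 | 0.162 |
| $\gamma^*=2.5$, $N=6400$ | Bias of $\hat\gamma$ | −0.065 | −0.145 | −0.163 |
| | MSE of $\hat\gamma$ | 0.050 | 0.045 | 0.048 |

At $\gamma^*=2.5$, the published ratios of the $\infty$-NPL to the $\infty$-EPL mean squared error are 0.48 and 0.55. Corollary 1 gives one half at the threshold.

## 5 Conclusion

In the games studied here, iterating $k$-NPL at an unstable equilibrium replaces the competitive effect by the stability threshold. In the standard entry game, that threshold depends only on the number of firms and the probability of being active. An estimate close to it is therefore only an approximate lower bound on the strength of competition, whereas $k$-EPL recovers the true value.

Our results require near collinearity, and we have not computed how small $\eta$ must be. In Design II they cover only an interval of competitive effects beyond the threshold. They also do not cover minimum-distance weights that change between iterations.

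## A Proofs

Let $h=(\hat y-y^*)/\eta$ and $\omega=(\eta,h,\hat W-W^0)$. As $\varepsilon\to0$, the vector $h/\delta=\sqrt N(\hat y-y^*)$ converges to a nondegenerate normal, by the Lindeberg central limit theorem and the delta method. For large $L$ and small $\varepsilon$, the event
$$|h|\le L\delta,\qquad|\Pi Qh|\ge\delta/L,\qquad|\omega|\le L\varepsilon\tag{4}$$
therefore has probability as near one as desired. The bounds below are deterministic on this event, with constants that may depend on $L$.

### A.1 Proof of Lemma 1

*The rescaled step.* Write $y=\eta z$ and $\alpha=\eta\tilde\alpha$. By Assumption 1,
$$\eta^{-1}\psi=H(0)\tilde\alpha+\gamma Az+\eta\,T(\eta,\tilde\alpha,\gamma,z),\tag{5}$$
where $T$ is smooth, including at $\eta=0$, and affine in $(\tilde\alpha,\gamma)$. Since $\gamma^*MAz^\circ=u$, we have $\gamma^*MA(z^\circ+d)=u+Sd$. Fix a compact neighborhood $U$ of $\Sigma$ on which $\langle u,u+Sd\rangle>0$. For $z-z^\circ$ in or near $U$ and small $\eta$, the regressors in (5) have full rank, uniformly.

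The criterion vanishes to second order on the diagonal. Hence $\eta^{-2}\mathcal D(\eta\hat z,\eta z';W)$ extends smoothly to $\eta=0$, where it equals $|z'-\hat z|^2/2$ if $W=W^0$.

Also $\mathcal D\ge\min\{1,|y-\hat y|^2\}/C$, using Pinsker's inequality in the likelihood case. Comparison with $(\tilde\alpha,\gamma)=0$ confines all minimizers to a fixed ball. On that ball, the rescaled objective is $C^2$-close to a strictly convex quadratic. The minimizer is therefore unique, and by the implicit function theorem it and the updated $z$ are smooth in $(\omega,z)$.

At $\omega=0$, the step regresses $z^\circ$ on $H(0)$ and $Az$. From $z=z^\circ+d$, partitioned regression gives the coefficient $\gamma^*c(d)$ and the update $z^\circ+f(d)$.

*The fixed point.* The derivative $\nabla f(0)$ is $S$ followed by orthogonal projection onto $u^\perp$. Since $\mathcal H\subset\mathcal K$ and $u\in\mathcal K$, it maps $\mathcal K$ into $\mathcal K\cap\mathcal H^\perp$. On that subspace it is zero or has norm below one, by Assumption 3(b). Moreover $Q\nabla f(0)=\gamma^*\bar AQ$. Thus
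$$\text{each eigenvalue of }\nabla f(0)\text{ has modulus below one or is an eigenvalue of }\gamma^*\bar A.\tag{6}$$
In particular, 1 is not an eigenvalue, by Assumption 2(a). So the step has a fixed point $\bar z(\omega)$ near $z^\circ$ that is smooth in $\omega$.

When $h=0$ the true parameter fits exactly, so $\bar z=y^*/\eta$ and $\bar\gamma=\gamma^*$. It follows that $\bar z-y^*/\eta$ and $\bar\gamma-\gamma^*$ are $O(\delta)$.

Applying $Q$ to (5) gives $Q\bar z=\eta(I-\bar\gamma\bar A)^{-1}QT$, which is $\eta$ times a smooth function of $\omega$. Hence $Q\bar z=O(\eta)$ and $Q(\bar z-y^*/\eta)=O(\eta\delta)$. With (4), this yields
$$|d_0|\le C\delta,\qquad|\Pi Qd_0|\ge\delta/(2L).\tag{7}$$

*The recursions.* Regard $d_{k+1}-f(d_k)$ and $\hat\gamma_{k+1}-\bar\gamma c(d_k)$ as functions of $(\omega,d_k)$ with $d_k\in U$. Both are smooth, and both vanish when $\omega=0$ and when $d_k=0$. They are therefore $O(|\omega||d_k|)$, which gives (1) and (2).

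Since $0\in\Sigma$ and $f(U)\subset\Sigma$, (7) and (1) keep every $d_k$ in $U$. There $c$ is bounded between positive constants, so $\hat\gamma_{k+1}$ is as well.

Finally, subtract the fixed-point equation from (5) and apply $Q$:
$$\xi_{k+1}=\hat\gamma_{k+1}\bar A\xi_k+(\hat\gamma_{k+1}-\bar\gamma)\bar AQ\bar z+O(\eta|d_k|).$$
The middle term is also $O(\eta|d_k|)$, which proves (3). ∎

### A.2 Proof of Lemma 2

We first show that, for some $\sigma\in(0,1)$ and $C_0>0$,
$$|f(d)|\le\sigma|Md|+C_0|d-Md|+C_0|Qd|\qquad(d\in U).$$
The number $|f(d)|$ is the distance from $u$ to the line spanned by $w=u+Sd$. Under the first alternative in Assumption 3(b), it equals $|u||Qw|/|w|$, and $Qw=\gamma^*\bar AQd$. Under the second, use $|f(d)|\le|Sd|$ and split $d$ along $\mathcal H$, $\mathcal K\cap\mathcal H^\perp$, and $\mathcal K^\perp$.

Define the norm $|d|_*=|Md|+(C_0/\sigma)|d-Md|$, and fix $\sigma<\sigma_1<\sigma_2<1$. For small $\varepsilon$, Lemma 1 gives a constant $C_1$ with
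$$|d_{k+1}|_*\le\sigma_1|d_k|_*+C_1|\xi_k|,\qquad\hat\gamma_{k+1}\ge\bar\gamma\,e^{-C_1|d_k|_*}.\tag{8}$$

Choose $\vartheta<1$ so that $\vartheta^3>\sigma_2$ and every eigenvalue of $\bar A$ on $\ker\Pi$ has modulus below $\vartheta^3\rho$. If $\gamma^*>\gamma_c$, require also that $\vartheta^2\gamma^*\rho>1$. For small $\varepsilon$ we have $\bar\gamma\rho\ge\vartheta$. Take a norm on $\mathcal K^\perp$ with $\|\bar A\xi\|\ge\vartheta\rho\|\xi\|$ on $E$ and $\|\bar A\xi\|\le\vartheta^3\rho\|\xi\|$ on $\ker\Pi$. Put
$$X_k=\frac{\|\xi_k-\zeta_k\|}{\|\zeta_k\|},\qquad V_k=\frac{|d_k|_*}{\|\zeta_k\|}\exp\left(\frac{C_1|d_k|_*}{1-\sigma_2}\right).$$

We prove by induction that $X_k\le L_1$ and $V_k\le L_2$. We choose $L_1\geq 1$ first, then $L_2$, and then $\varepsilon_0$. By (7), both bounds hold at $k=0$ if the constants are large.

Suppose they hold at $k$. The error in (3) is then $O(\eta L_2\|\zeta_k\|)$. For small $\eta$,
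$$\|\zeta_{k+1}\|\ge\vartheta^2\rho\,\hat\gamma_{k+1}\|\zeta_k\|,\qquad X_{k+1}\le\vartheta X_k+C\eta L_2\le L_1.\tag{9}$$
There are two cases for $V_{k+1}$.

* If $|d_{k+1}|_*\le\sigma_2|d_k|_*$, then (8) and (9) give
$$\frac{V_{k+1}}{V_k}\le\frac{\sigma_2\,e^{-C_1|d_k|_*}}{\vartheta^2\rho\,\hat\gamma_{k+1}}\le\frac{\sigma_2}{\vartheta^3}<1.$$
* Otherwise (8) gives $(\sigma_2-\sigma_1)|d_k|_*\le C_1|\xi_k|$, and so $|d_{k+1}|_*\le C(1+L_1)\|\zeta_k\|$. By (9) and the bounds in Lemma 1, $V_{k+1}$ is at most a constant that does not depend on $L_2$. We take $L_2$ above that constant.

This completes the induction. The bound on $V_k$ is the first claim, and iterating (9) gives the second.

If $\gamma^*>\gamma_c$, then (8), (9), and $|d_k|_*\le L_2\|\zeta_k\|$ show that $\|\zeta_{k+1}\|\ge\|\zeta_k\|$ whenever $\|\zeta_k\|$ is below a fixed positive constant. In every case $\|\zeta_{k+1}\|\ge\|\zeta_k\|/C$. Together with (7), this gives $|\zeta_k|\ge\delta/C$. ∎

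### A.3 Proof of Theorem 1

*Result 1.* By (6), $\nabla f(0)$ has spectral radius below one. In a suitable norm, (1) contracts all sufficiently small $d_k$ by a fixed factor. The claim follows from (7) and (2).

*Result 2.* By (3) and Lemma 2, whenever $\gamma^*\ge\gamma_c$,
$$\zeta_{k+1}=\hat\gamma_{k+1}\big(\bar A\zeta_k+O(\eta|\zeta_k|)\big).\tag{10}$$
Rescale a complex Jordan basis of $E$ so that the off-diagonal entries equal $t\in(0,1)$. Let $\|\cdot\|_t$ be the Euclidean norm in that basis. Then
$$\big|\|\bar A\zeta\|_t-\rho\|\zeta\|_t\big|\le t\|\zeta\|_t,\qquad|\zeta|/C\le\|\zeta\|_t\le Ct^{1-m}|\zeta|.$$
For a small constant $t_0$ and $\eta^{1/m}\le t\le t_0$, we have $\eta t^{1-m}\le t$. So (10) gives
$$\ln\|\zeta_k\|_t-\ln\|\zeta_{k-1}\|_t=\ln(\rho\hat\gamma_k)+O(t).$$
Sum over $k\le K$ and use $\delta/C\le|\zeta_k|\le C$:
$$\Big|\sum_{k=1}^K\ln(\rho\hat\gamma_k)\Big|\le C\big(Kt+\ln(1/t)+\ln(1/\delta)\big).$$
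Taking $t=\max\{\eta^{1/m},t_0/K\}$ proves the result. ∎

### A.4 Proof of Proposition 1

Let $\mathcal L$ be the space of vectors $z^j(x)$ that depend only on $(j,s)$. At the benchmark with $\alpha=0$, continuation values depend only on $s$, which is exogenous. Hence $\psi((0,\gamma),0)=0$ for every $\gamma$.

Now perturb $y$ in a direction $z$. The change in transition probabilities has no first-order effect, because continuation values depend only on $s$. Nor does a change in a firm's own CCPs affect its expected flow payoff, shocks included, because those CCPs are optimal. What remains is the change $\gamma A_0z$ in the profit from being active, where
$$(A_0z)^j(x)=-\sum_{l\ne j}g_{jl}(s)\,p_l(s)(1-p_l(s))\,z^l(x).$$
The Jacobian is therefore $\gamma(A_0+A_1)$. Here $(A_1z)^j$ is $\beta$ times the effect of $j$'s current action on the expectation of $(I-\beta F)^{-1}[p_j(A_0z)^j]$ next period, and $F$ is the benchmark transition matrix. Benchmark transitions do not depend on incumbency, so $A_1$ maps into $\mathcal L$. It also vanishes on $\mathcal L$.

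The columns of $H(0)$ are the intercept and market size regressors, together with $a^j_{-1}-1+\beta \mathrm E[p_j(s')\mid s]$ for the entry cost. They are linearly independent. This proves Assumption 1.

The inner product is $\mathrm E\sum_jp_j(1-p_j)z^jz'^j$ under the benchmark stationary distribution. Since $g_{jl}=g_{lj}$, the operator $A_0$ is self-adjoint. It also preserves $\mathcal L$.

If $u=0$, then $z^\circ$ and $Az^\circ$ both lie in $\mathcal H$. A nonzero coefficient on own incumbency in $z^\circ$ would make $Az^\circ$ depend on rivals' incumbency, so $z^\circ\in\mathcal L$. Then $H(0)\alpha^\circ\in\mathcal L$, which contradicts $\theta^*_{EC}\ne0$. Thus $u\neq0$.

*Design I.* Put $\rho_0=(J-1)p(1-p)g$. The eigenvalues of $A_0$ are $-\rho_0$, on vectors common to all firms, and $\rho_1=\rho_0/(J-1)$, on their orthogonal complement. The operator $(A+\rho_0)(A-\rho_1)$ maps into $\mathcal L$ and vanishes on $\mathcal L$, so its square is zero. This gives the nonsingularity claim, and shows that $\bar A$ is invertible with Jordan blocks of size at most two.

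Let $\chi_l=a^l_{-1}-p$. At the benchmark, these variables are independent of each other and of $s$. Define $o^j=\chi_j$ and $\tilde o^j=\sum_{l\ne j}\chi_l$. Then $\mathcal H$ is spanned by the firm dummies, $s$, and $o$. The vector $\tilde o$ is orthogonal to both $\mathcal H$ and $\mathcal L$. We have
$$A_0s=-\rho_0s,\qquad A_0o=-\rho_1\tilde o,\qquad A_0\tilde o=-\rho_1\big((J-1)o+(J-2)\tilde o\big).\tag{11}$$
The span of the firm dummies is invariant under $A_0$, and it contains $A_1o$ and $A_1\tilde o$. Hence $\mathcal K=\mathcal H\oplus\mathbb R\tilde o$, which is Assumption 3(b), and $u$ is a multiple of $\tilde o$.

The vector with every component equal to $\chi_1\chi_2$ lies in $\mathcal K^\perp$, and it is an eigenvector of $A$ with eigenvalue $-\rho_0$. So $\rho=\rho_0$.

For $\xi\in\mathcal K^\perp$ we have $\langle\tilde o,A\xi\rangle=\langle A_0\tilde o,\xi\rangle=0$. Therefore, with $\kappa=1+(J-2)\gamma^*\rho_1$,
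$$Su=(1-\kappa)u,\qquad S\xi=\gamma^*\bar A\xi\quad(\xi\in\mathcal K^\perp).\tag{12}$$
On $\Sigma$ this gives $\langle u,Sd\rangle=(1-\kappa)\langle u,d\rangle=(\kappa-1)|d|^2\ge0$, which proves Assumption 3(c).

If $\beta=0$ or market size is i.i.d., then $QA_1=0$, so $\bar A$ is self-adjoint. If market size takes two values, then $(A-\rho_1)\mathcal L\subset\mathcal H$, so $(\bar A+\rho)(\bar A-\rho_1)^2=0$. In each case $m=1$.

*Design II.* Here $\mathcal L\subset\mathcal H$, so $A_1$ plays no role in $\mathcal K$, $\bar A$, or $S$. Thus $\bar A$ is self-adjoint and $m=1$.

Elements of $\mathcal K$ are affine in $a_{-1}$ for each $s$. Take a leading eigenvector of the stated matrix at a maximizing $s_0$, and multiply it by $1\{s=s_0\}a^1_{-1}a^2_{-1}$. The result is an eigenvector of $A_0$ outside $\mathcal K$. Hence $\rho=\|A_0\|$, which is the stated maximum.

The self-adjoint operator $MA_0$ on $\mathcal K\cap\mathcal H^\perp$ has norm less than $\rho$. Otherwise some unit vector $z$ in that space would have $|\langle z,A_0z\rangle|=\|A_0\|$. It would then be an eigenvector of $A_0$ orthogonal to $\mathcal H$, and hence to $\mathcal K$, which is impossible.

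Let $\gamma^+\in(\gamma_c,\infty]$ be the reciprocal of this norm. For $\gamma^*<\gamma^+$, Assumption 3(b) holds. Also $|\langle u,Sd\rangle|=|\langle Su,d\rangle|<|u|^2$ on $\Sigma$, because $|d|\le|u|$ there. This gives Assumption 3(c). Finally, $I-\gamma^*A$ is singular for only finitely many $\gamma^*$. ∎

### A.5 Proof of Theorem 2

Scale the inner product so that $|u|=1$. Put $\bar\lambda=\bar\gamma/\gamma_c$ and $\upsilon=\eta+\delta\sqrt{\lambda-1+\delta}$.

#### A.5.1 Comparison with EPL

We show that
$$\hat\gamma^{EPL}=\bar\gamma+O(\varepsilon\delta).\tag{13}$$
Since $\varepsilon\delta\le C\upsilon$, it will then suffice to prove Results 1 and 2 with $\bar\gamma$ in place of $\hat\gamma^{EPL}$.

The benchmark values $v^0$ solve $G((0,\gamma),v^0)=0$ for every $\gamma$. At $\gamma=\gamma^*$, a null vector $\dot v$ of $\nabla_vG$, with value differences $z$, satisfies
$$\dot v^j(x,a^j)=a^j\gamma^*(A_0z)^j(x)+\beta \mathrm E\big[\dot v^j(x',0)+pz^j(x')\mid s,a^j\big].$$
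So $\dot v(\cdot,0)$ and $(I-\gamma^*A_0)z$ lie in $\mathcal L$, and hence $z\in\mathcal L$. The expectation then does not depend on $a^j$. This forces $z=0$, and then $\dot v=0$ because $\beta<1$. Thus $\nabla_vG$ is nonsingular.

Write $v=v^0+\eta\tilde v$. Then $G/\eta$ is smooth in $(\eta,\tilde\alpha,\gamma,\tilde v)$, and $\Upsilon$ commutes with this rescaling. We use Lemma 2 of Dearing and Blevins: at a solution of $G=0$ with nonsingular $\nabla_vG$, the derivative of $\Upsilon$ in $\theta$ equals that of the equilibrium, and its derivative in the previous iterate is zero.

At $\eta=0$, the EPL regressors at the truth are therefore the derivative $\mathcal Z$ of the map $(\tilde\alpha,\gamma)\mapsto(I-\gamma A)^{-1}H(0)\tilde\alpha$. Since $u\ne0$, $\mathcal Z$ is a bijection onto $\mathcal K$. As in Section A.1, the rescaled EPL step is then smooth in $\omega$ and the previous iterate, near the truth.

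When $h=0$, the truth is a fixed point of this step, and the gradient of the criterion in $y$ vanishes there. Differentiating the first-order condition shows that the step has zero derivative in the previous iterate. On the event (4), the step therefore has Lipschitz constant $O(\delta)$ on a ball of radius $C\delta$ about the truth. For large $C$, that ball is invariant and contains the starting value. So the iterates converge, and all of them lie within $O(\delta^2)$ of the result of one step from the truth. Call the $\gamma$-component of that result $\tilde\gamma(\omega)$.

Both $\tilde\gamma$ and $\bar\gamma$ equal $\gamma^*$ when $h=0$. At $\omega=0$, both have as their derivative in $h$ the $\gamma$-component of $\mathcal Z^{-1}(I-Q)$. For $\tilde\gamma$, this is least squares on $\mathcal Z$. For $\bar\gamma$, take $\eta=0$ and $\hat W=W^0$. Then $\bar z\in\mathcal K$, so the NPL regressors span $\mathcal K$ and $\bar z=z^\circ+(I-Q)h$. This vector is the rescaled equilibrium at the fixed-point parameters, which gives the derivative. Hence $\tilde\gamma-\bar\gamma=O(|\omega||h|)$, proving (13).

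#### A.5.2 Reduction to a Scalar Recursion

For $k\ge1$, define
$$\pi_k=\langle u,u+d_k\rangle,\quad t_k=\frac{\xi_k}{\pi_k},\quad\tau_k=|t_k|,\quad D_k=1+\kappa\tau_k^2,\quad r_k=\frac{|\bar A\xi_k|}{\rho|\xi_k|}.$$
By (1) and the choice of $U$, $\pi_k$ is bounded between positive constants. So is $r_k$, because $\bar A$ is invertible. By Lemma 2 and (10), $|d_{k-1}|+|d_k|\le C\tau_k$.

Every $d\in\Sigma$ other than $-u$ equals $(t-|t|^2u)/(1+|t|^2)$, where $t=Qd/\langle u,u+d\rangle$. By (1), $d_k$ is within $O(\varepsilon\tau_k)$ of $\Sigma$. Using (12), we obtain
$$d_k=\frac{t_k-\tau_k^2u}{1+\tau_k^2}+O(\varepsilon\tau_k),\qquad u+Sd_k=\frac{D_ku+\gamma^*\bar At_k}{1+\tau_k^2}+O(\varepsilon\tau_k).$$
Put $c_k=(1+\tau_k^2)D_k/(D_k^2+\lambda^2r_k^2\tau_k^2)$. Up to errors $O(\varepsilon\tau_k)$, (1) and (2) now give
$$\hat\gamma_{k+1}=\bar\gamma c_k,\qquad\pi_k=\frac1{1+\tau_k^2},\qquad\pi_{k+1}=\frac{c_kD_k}{1+\tau_k^2}.$$
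By (3), $|\xi_{k+1}|=\hat\gamma_{k+1}\rho r_k|\xi_k|(1+O(\eta))$.

Let $\ell_k=\ln\tau_k$, $\varphi(\ell)=\ln(1+\kappa e^{2\ell})$, and $b_k=|\ln r_k|+\eta+\varepsilon\tau_k$. Combining the preceding relations gives
$$\ell_{k+1}=\ell_k+\ln\bar\lambda-\varphi(\ell_k)+O(b_k).\tag{14}$$

Let $\Delta_k=|\varphi(\ell_k)-(\ln\bar\lambda)_+|$. Then $\bar\gamma/D_k=\min\{\bar\gamma,\gamma_c\}+O(\Delta_k)$. Also
$$c_k-\frac1{D_k}=\frac{\tau_k^2(D_k^2-\lambda^2r_k^2)}{D_k(D_k^2+\lambda^2r_k^2\tau_k^2)}.$$
If $\bar\lambda\ge1$, then $|D_k-\lambda r_k|\le C(\Delta_k+\delta+|\ln r_k|)$. If $\bar\lambda<1$, then $\tau_k^2\le C\Delta_k$. In both cases,
$$\big|\hat\gamma_{k+1}-\min\{\bar\gamma,\gamma_c\}\big|\le C(\Delta_k+b_k).\tag{15}$$

Next, $\tau_k^2\le C\varphi(\ell_k)\le C(\Delta_k+\lambda-1+\delta)$. For any constant $c'>0$, the arithmetic–geometric mean inequality therefore gives
$$b_k\le|\ln r_k|+c'\Delta_k+C(c')\,\upsilon.\tag{16}$$

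Finally, on any half-line $(-\infty,C]$, the derivative $\varphi'$ is positive and bounded away from 2. So there is $c_0\in(0,1]$ such that every secant slope $q$ of $\varphi$ there satisfies
$$|1-q|\le1-c_0q.\tag{17}$$

#### A.5.3 Result 1 (Typical Iterates)

We first bound the average of $|\ln r_k|$. On $E$, write $-\bar A/\rho=I+B$, where $B^2=0$. Put $\nu_k=|B\zeta_k|/|\zeta_k|$. Lemma 2 gives
$$|\ln r_k|\le C(\nu_k+\vartheta^k+\eta).\tag{18}$$

Fix $k$. By (10), suitable multiples $w_i$ of $\zeta_{k+i}$ satisfy $|w_0|=1$ and $w_{i+1}=(I+B)w_i+O(\eta|w_i|)$. Let $n_0=\lfloor c_1\eta^{-1/2}\rfloor$ for a small constant $c_1$. Using $(I+B)^i=I+iB$, induction on $i\le n_0$ gives $|w_i|\le2(1+i\nu_k)$ together with
$$|w_i-w_0-iBw_0|\le C\eta i^2(1+i\nu_k)\le\frac{1+i\nu_k}5,\qquad|Bw_i-Bw_0|\le C\eta i(1+i\nu_k).$$
When $i\nu_k\ge4$, these imply $|w_i|\ge i\nu_k/2$ and $|Bw_i|\le2\nu_k$. Hence $\nu_{k+i}\le4/i$.

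Consider a block of $n\le n_0$ consecutive indices. Apply this bound from the first index in the block at which $\nu_k$ exceeds a level $t>0$. It shows that at most $1+4/t$ indices in the block have $\nu_k>t$. The sum of $\nu_k$ over the block is therefore at most
$$\int_0^{\|B\|}\min\{n,1+4/t\}\,dt\le C\ln(n+1).$$
Splitting $\{1,\dots,K\}$ into blocks and using (18),
$$\frac1K\sum_{k=1}^K|\ln r_k|\le C\left(\sqrt\eta\,\ln\frac1\eta+\frac{\ln(K+1)}K\right).\tag{19}$$

Now define $\ell^*$ by $\varphi(\ell^*)=(\ln\bar\lambda)_++\delta^2$. Both $\ell^*$ and $\ell_1$ lie in $[\ln\delta-C,\,C]$, the latter by (7) and (10). If $\bar\lambda\ge1$, then (14) and (17) give
$$|\ell_{k+1}-\ell^*|\le|\ell_k-\ell^*|-c_0\Delta_k+C(b_k+\delta^2).$$
If $\bar\lambda<1$, the same inequality holds with positive parts in place of absolute values. For $\ell_k\ge\ell^*$, this follows in the same way, since $\ln\bar\lambda\le\varphi(\ell^*)$. For $\ell_k<\ell^*$, it follows from $\Delta_k\le\delta^2$ and $\ell_{k+1}\le\ell_k+Cb_k$.

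Sum over $k\le K$ and apply (16) with small $c'$:
$$\frac1K\sum_{k=1}^K\Delta_k\le C\left(\frac1K\sum_{k=1}^K|\ln r_k|+\upsilon+\frac{\ln(1/\delta)}K\right).$$
Result 1 now follows from (13), (15), (16), and (19). The iterate $\hat\gamma_1$ contributes only $O(1/K)$.

#### A.5.4 Result 2 (All Late Iterates)

If $m=1$, then $B=0$, and (18) gives $\limsup|\ln r_k|\le C\eta$. Let $b$ be any number above the limit superior of the absolute error in (14). Put $Y_k=\varphi(\ell_k)-\ln\bar\lambda$, and let $q_k>0$ be the slope of $\varphi$ between $\ell_k$ and $\ell_{k+1}$. For large $k$, (14) and (17) give
$$|Y_{k+1}|-b/c_0\le(1-c_0q_k)\big(|Y_k|-b/c_0\big).$$

If $\sum q_k=\infty$, then $\limsup\Delta_k\le\limsup|Y_k|\le b/c_0$.

Otherwise $q_k\to0$. Since the increments of $\ell_k$ are bounded, $\ell_k\to-\infty$. Equation (14) then forces $\ln\bar\lambda\le b$, and so $\lim\Delta_k=(\ln\bar\lambda)_+\le b$.

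In both cases $\limsup\Delta_k\le C\limsup b_k$. By (16) with small $c'$, both sides are $O(\upsilon)$. Equations (13) and (15) complete the proof.

#### A.5.5 Result 3 (Other Parameters)

Average (5) along the first $K$ iterations. The rescaled iterates are bounded, and Result 1 lets us replace $\hat\gamma_k$ by $\gamma_c$. This gives
$$z^{av}=(I-\gamma_cA)^{-1}H(0)\tilde\alpha^{av}+o_p(1).$$
By (1), $(I-M)z^{av}=(I-M)z^\circ+o_p(1)$. So the coefficients on $s$ and $o$ in $z^{av}$ converge to those in $z^\circ$.

Solving (11) shows that, in $(I-\lambda\gamma_cA)^{-1}H(0)\tilde\alpha$, these coefficients are
$$\frac{\tilde\alpha_{RS}}{1+\lambda}\qquad\text{and}\qquad\frac{J-1+(J-2)\lambda}{(J-1-\lambda)(1+\lambda)}\,\tilde\alpha_{EC}.$$
Equating their values at $(\tilde\alpha^{av},1)$ and $(\alpha^\circ,\lambda)$, up to $o_p(1)$, gives both limits. ∎

### A.6 Proof of Corollary 1

Define $h$ relative to the equilibrium at $(\eta\alpha^\circ,\gamma_c)$. Under the drifting parameter, $h/\delta$ converges to a nondegenerate normal whose mean is $\mu$ times the $\gamma$-column of $\mathcal Z$. The event (4) still has probability as near one as desired, so the bounds of Theorem 2 apply with $\lambda=1$.

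By Section A.5.1, $(\hat\gamma^{EPL}-\gamma_c)/\delta$ equals the $\gamma$-component of $\mathcal Z^{-1}(I-Q)h/\delta$, up to $o_p(1)$. It therefore converges to $\mathrm N(\mu,\varsigma^2)$ with $\varsigma>0$.

For $1/3<q<1/2$ and $K\ge N$, the bound in Result 1 is $o(\delta)$. Markov's inequality over the random index $k$ then gives $\hat\gamma_k=\min\{\hat\gamma^{EPL},\gamma_c\}+o_p(\delta)$. For $m=1$ and $1/4<q<1/2$, the bound in Result 2 is $o(\delta)$. The continuous mapping theorem gives both claims. ∎
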